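# Local Inference in Additive Models with Unmeasured Confounders: Identification Threshold and Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative $f_1'(x_0)$ of one component of an additive model can be estimated at the univariate rate when the nuisance function and the conditional law of the exposure are learned accurately enough. We study the case in which neither can be learned, because some confounders are never observed and no instrument or proxy is available. With Gaussian exposure noise the derivative is then not identified. We show that with Student noise a single binary measured confounder can restore identification, and we determine when it does. Suppose that the hidden variables move the location and scale of the exposure by at most $r$ in hyperbolic distance, which is an odds ratio bound of Rosenbaum type, and that the measured variable moves them by $L$. With at most $\nu$ degrees of freedom, $f_1'(x_0)$ is identified if $\sinh r<\sin\{\pi/(\nu+1)\}\sinh(L/2)$, and it is not identified if the inequality is reversed. In the identified regime the minimax rate is $n^{-1/5}+n^{-\kappa/2}$, up to logarithmic factors in the second term. Here $\kappa$ is the probability that a Brownian motion avoids two hyperbolic discs. We construct an estimator and a confidence interval attaining this rate. Inference at the univariate rate is also obtained for other non-Gaussian exposure models and in the high-dimensional setting.

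*Keywords:* Unmeasured confounding; Derivative; Exposure effect; Harmonic measure; Minimax rate; Sensitivity model.

# 1 Introduction

Additive models allow the effect of one variable to be studied nonparametrically while many others are adjusted for. Guo and Zhang [9] constructed confidence intervals for such an effect at a given exposure level. One of their motivations was unmeasured confounding in observational studies, which they address by conditioning on a very large set of covariates. This paper asks what can be learned when some confounders are still missing.

We consider i.i.d. observations from the model

$$y_i=f_1(X_i)+f_2(Z_i)+\epsilon_i,\qquad \mathbf E(\epsilon_i\mid X_i,Z_i)=0,\tag{1}$$

$$X_i=\mu(Z_i)+\sigma(Z_i)\delta_i,\qquad \delta_i\text{ independent of }Z_i.\tag{2}$$

Here $X_i\in\mathbb R$ is the exposure and $Z_i=(S_i,U_i)$ collects the confounders. The variable $S_i\in\{0,1\}$ is measured, while $U_i$ is hidden and takes values in an arbitrary space. The data are $(y_i,X_i,S_i)_{1\le i\le n}$ and the target is $f_1'(x_0)$. The functions $f_1,f_2,\mu,\sigma$ are unknown. The variable $S$ is not an instrument: it may depend on $U$, affect the outcome directly, and interact with $U$ in both equations. Two situations lead to this model.

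**Hidden confounders.** Sensitivity analysis bounds the influence of $U$ on the exposure [19], often by comparison with a measured covariate [1]. The usual output is a range of effects that does not shrink as $n$ grows. We ask when such a bound gives a shrinking confidence interval for a nonlinear effect.

**Nuisance functions that cannot be learned.** All covariates may be recorded while $f_2$ is too complex to estimate and $\mu$ is known only roughly. The covariates can then be placed in $U$, with $S$ a crude summary of them.

## 1.1 Results and Contributions

Under (1),

$$\mathbf E(y\mid X=x,S=k)=f_1(x)+m_k(x),\qquad m_k(x)=\mathbf E\{f_2(Z)\mid X=x,S=k\}.\tag{3}$$

We call $m_0$ and $m_1$ the *confounding curves*. Their contrast $\Delta=m_1-m_0$ does not involve $f_1$ and can be estimated. The problem is to split $\Delta$ into its two terms.

Let $\delta$ be a Student variable with at most $\nu$ degrees of freedom, and regard $\theta(Z)=\mu(Z)+\mathrm i\sigma(Z)$ as a point of the hyperbolic upper half-plane. Assume that in stratum $k$ this point lies in a closed ball $B_k$ of radius $r$, and that the two centers are at distance $L$. Then $m_k$ continues to the complex plane, with singularities only near $B_k$ and its mirror image. The two curves can be told apart by their singularities when

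$$\sinh r<\sin\Big(\frac{\pi}{\nu+1}\Big)\sinh\frac L2.\tag{4}$$

The stability of the splitting is governed by one number. Start a planar Brownian motion at the hyperbolic midpoint of the two centers, and let $\kappa$ be the probability that it reaches the real axis before $B_0\cup B_1$. For twice differentiable $f_1$, our main result, Theorem 3, gives three regimes.

| Condition | Minimax accuracy for $f_1'(x_0)$ |
|---|---|
| (4) holds and $\kappa>2/5$ | $n^{-1/5}$, as if $U$ were observed and $f_2$ known |
| (4) holds and $\kappa\le2/5$ | $n^{-\kappa/2}$, up to logarithmic factors |
| (4) is strictly reversed | not identified |

The effect of the hidden variables on the outcome is restricted only by a moment bound, and their law within each ball is arbitrary. In summary, the paper makes three contributions.

1. We find the identification threshold and the exact minimax exponent for a nonparametric exposure effect under hidden confounding of fixed size in this model.
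2. We give an asymptotically normal estimator and a valid confidence interval throughout the regime (4).
3. We show that inference at rate $n^{-1/5}$ extends to a nonparametric class of exposure models under small confounding. The class includes every non-Gaussian Pearson noise law. With Student noise and high-dimensional Gaussian covariates, this rate is attained under bounded confounding of any size.

## 1.2 Literature Review and Comparison

Inference for one component of a high-dimensional additive model is studied in [7, 9, 13]. These papers assume that all confounders are measured. In [9] the nuisance error is a product of two estimation errors, as in double machine learning [4]. The sharp black-box bounds of [8, 10] for the partially linear model improve on this product. They retain a product of two approximation errors, which does not vanish if a confounder is omitted.

Non-Gaussian exposure noise is known to help. For a linear effect, Mackey, Syrgkanis and Zadik [14] and Jin, Mackey and Syrgkanis [11] obtain errors of higher order in the nuisance error, and [11] proves that no such gain is possible with Gaussian noise. Higher-order orthogonality in likelihood models is developed in [3]. At any fixed order, these bounds tend to zero only if the nuisance error does. Here the nuisance error stays fixed and the effect is nonparametric.

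Nonparametric effects under hidden confounding are usually identified through instruments [16]. Without instruments, non-Gaussianity identifies effects in linear structural models [12, 20], and extreme outcomes can be used when the outcome error has light tails [23]. The idea that a contrast between subgroups reveals a bias appears in work on small measurement errors [5]. We are not aware of an earlier threshold or minimax exponent of the kind obtained here.

Several tools are borrowed. The complex parametrization of location and scale is due to McCullagh [15], for the Cauchy family. Splitting a function according to its singularities is classical [2]. Harmonic measure is the standard measure of the stability of analytic continuation [18, 22], and complex-analytic extremal problems have given minimax exponents in other statistical problems [17].

## 1.3 Paper Organization and Notations

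Section 2 describes the method and Section 3 gives its theory. Section 4 treats other exposure models, Section 5 treats high-dimensional covariates, and Section 6 concludes. Section 7 proves the key stability bound. The remaining proofs are in Appendix A.

**Notations.** Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in the stated conditions, as do the constants in $\lesssim$ and $\asymp$. The symbols $O_p$ and $o_p$ are uniform over the model class unless $f_1$ is said to be fixed. We write $\|\cdot\|_\infty$ for the supremum norm, $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle.

# 2 Inference in Additive Models with Hidden Confounders

## 2.1 Local Linear Estimation and Decorrelation: A Review

For a bandwidth $h$, let $\mathcal I=\{i:|X_i-x_0|\le h\}$, and let a bar denote an average over $\mathcal I$. The local linear slope [6] with the uniform kernel is $\sum_iW_iy_i$, where

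$$W_i=\frac{(X_i-\bar X)\mathbf 1(i\in\mathcal I)}{\sum_{j\in\mathcal I}(X_j-\bar X)^2}.\tag{5}$$

By (3), this slope is contaminated by the confounding curves. The method of [9] removes the contamination by recentering $X_i$ at a function of $Z_i$, which cannot be computed when $U_i$ is missing.

With the Gaussian noise used in [9], no other method can succeed. Let $\sigma=1$ and $\mu=t_S+\tau U$, where $U=\pm1$ and $\mathbf P(U=u\mid S)\propto\exp(\tau t_Su)$. Bayes' rule gives $\mathbf E(U\mid X,S)=\tanh(\tau X)$. Thus $(f_1,f_2)=(0,U)$ and $(f_1,f_2)=(\tanh(\tau x),0)$ give the same observable regression function, for any $t_0,t_1$ and any $\tau>0$. The first paragraph of Section A.4 shows how such a pair yields two models with the same observable law.

## 2.2 Separating the Confounding Curves

Let $\delta$ have density proportional to $(1+t^2)^{-(\nu'+1)/2}$, so that $\sqrt{\nu'}\,\delta$ is Student with $\nu'$ degrees of freedom. With $\theta=\mu+\mathrm i\sigma$, the conditional density of $X$ is

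$$q(x\mid\theta)=c_{\nu'}\,\sigma^{\nu'}|x-\theta|^{-(\nu'+1)}.\tag{6}$$

The hyperbolic distance is $d(\theta,\theta')=2\operatorname{artanh}|(\theta-\theta')/(\theta-\bar\theta')|$. The proof of Lemma 3 shows that

$$\sup_{x,x'}\frac{q(x\mid\theta)\,q(x'\mid\theta')}{q(x'\mid\theta)\,q(x\mid\theta')}=\exp\{(\nu'+1)\,d(\theta,\theta')\}.\tag{7}$$

A bound on $d$ is therefore a bound on the exposure odds ratio between two units.

The analyst specifies reference values $\theta_0,\theta_1$, a radius $r$, and an upper bound $\nu$ for $\nu'$. Put $B_k=\{\theta:d(\theta,\theta_k)\le r\}$ and $L=d(\theta_0,\theta_1)$. Let $\mathcal M_k(M)$ be the set of functions

$$m(x)=\frac{\int g(\theta)\,q(x\mid\theta)\,P(d\theta)}{\int q(x\mid\theta)\,P(d\theta)},\tag{8}$$

where $P$ is a probability measure on $B_k$, $\int|g|\,dP\le M$ and $\nu'\in[1,\nu]$. The curve $m_k$ has this form, with $P$ the law of $\theta(Z)$ given $S=k$ and $g(\theta)=\mathbf E\{f_2(Z)\mid\theta(Z)=\theta,S=k\}$. We estimate the two curves in two steps.

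*Step 1: the contrast.* Let $T_i=(2/\pi)\arctan X_i$. Both regressions in this step are least squares fits on polynomials in $T$ of degree $J=\lceil\log^2n\rceil$. Regress $S_i$ to obtain an estimate $\hat p_1$ of $p_1(x)=\mathbf P(S=1\mid X=x)$. Then regress

$$y_i\Big\{\frac{S_i}{\hat p_1(X_i)}-\frac{1-S_i}{1-\hat p_1(X_i)}\Big\}$$

to obtain $\hat\Delta$.

*Step 2: the splitting.* Choose $\hat m_k\in\mathcal M_k(\log n)$, $k=0,1$, so that

$$\|\hat m_1-\hat m_0-\hat\Delta\|_\infty\tag{9}$$

is within $1/n$ of its infimum. The choice is made measurably from countable dense subsets.

## 2.3 Point and Interval Estimators

With $R_i=y_i-\hat m_{S_i}(X_i)$, define

$$\widehat{f_1'(x_0)}=\sum_iW_iR_i,\qquad \hat V=\sum_iW_i^2(R_i-\bar R)^2,\qquad \mathrm{CI}=\widehat{f_1'(x_0)}\pm z_{\alpha/2}\hat V^{1/2},\tag{10}$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile. Expressions with a zero denominator are set to zero.

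# 3 Theory for Additive Models with Hidden Confounders

## 3.1 Conditions and the Exponent

Fix $x_0$, distinct $\theta_0$ and $\theta_1$, $r>0$, $\nu\ge1$ and $C_0\ge100$. Let $\mathcal P$ be the class of models (1)–(2) that satisfy the following conditions.

(A1) We have $\mathbf E(\epsilon^2\mid X,Z)\ge1/C_0$, $\mathbf E(\epsilon^4\mid X,Z)\le C_0$, $\mathbf Ef_1^2(X)\le C_0$, $\mathbf E\{f_2^4(Z)\mid S\}\le C_0$ and $\mathbf P(S=k)\ge1/C_0$ for each $k$. On $\mathcal X=[x_0-1,x_0+1]$, $f_1$ is twice differentiable with $|f_1'|+|f_1''|\le C_0$.

(A2) The density of $X$ given $Z$ is $q(\cdot\mid\theta(Z))$ in (6), for an unknown $\nu'\in[1,\nu]$.

(A3) $\theta(Z)\in B_S$ almost surely.

Suppose that $r<L/2$, as (4) implies. Let $\omega$ be the bounded harmonic function on the upper half-plane minus $B_0\cup B_1$ that equals 1 on the real axis and 0 on $\partial B_0\cup\partial B_1$. With $\theta_*$ the hyperbolic midpoint of $\theta_0$ and $\theta_1$, the exponent is

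$$\kappa=\omega(\theta_*)\in(0,1).$$

It depends only on $(L,r)$. With $\Lambda(t)=\log\coth(t/2)$, it satisfies

$$\frac{2\Lambda(L/2)}{\Lambda(r)+\Lambda(L-r)}\le1-\kappa\le\frac{2\Lambda(L/2)}{\Lambda(r)+\Lambda(L+r)}.\tag{11}$$

Indeed, $\Lambda(d(\cdot,\theta_0))+\Lambda(d(\cdot,\theta_1))$ is harmonic off the centers, vanishes on the real axis, and lies between the two denominators on $\partial B_0\cup\partial B_1$. So (11) follows from the maximum principle. In particular, $\kappa\to1$ as $r\to0$ or $L\to\infty$, and $\kappa\to0$ as $r\to L/2$.

## 3.2 Estimation Accuracy for the Contrast

The contrast can be estimated at nearly the parametric rate, although $f_1$ may be rough outside $\mathcal X$. Put

$$\zeta_n=n^{-1/2}(\log n)^{6\nu},\qquad \eta_n=n^{-\kappa/2}(\log n)^{7\nu+2}.$$

**Lemma 1** *Under (A1)–(A3), $\|\hat\Delta-\Delta\|_\infty=O_p(\zeta_n)$.*

## 3.3 Error Decomposition

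Let $\xi_i=y_i-f_1(X_i)-m_{S_i}(X_i)$ and $f_{\rm rem}(x)=f_1(x)-f_1(x_0)-f_1'(x_0)(x-x_0)$. Since $\sum_iW_i=0$ and $\sum_iW_iX_i=1$, the error of (10) equals

$$\underbrace{\sum_iW_i\xi_i}_{\text{stochastic error}}+\underbrace{\sum_iW_if_{\rm rem}(X_i)}_{\text{approximation error}}-\underbrace{\sum_iW_i(\hat m_{S_i}-m_{S_i})(X_i)}_{\text{nuisance error}}.\tag{12}$$

The first two terms behave as in univariate regression.

**Lemma 2** *Assume (A1)–(A3), $h\to0$ and $nh\to\infty$. Let $V=\sum_iW_i^2\operatorname{Var}(\xi_i\mid X_i,S_i)$. With probability tending to one, $V\asymp\sum_iW_i^2\asymp(nh^3)^{-1}$ and $\sum_i|W_i|\lesssim1/h$. Moreover,*

$$V^{-1/2}\sum_iW_i\xi_i\xrightarrow{d}N(0,1),\qquad V^{-1}\sum_iW_i^2\xi_i^2\xrightarrow{p}1.$$

*The approximation error is $O_p(h)$. It is $o_p(h)$ if $f_1$ is fixed and $f_1''$ is continuous at $x_0$.*

## 3.4 Analysis of Nuisance Error

The next theorem shows that two pairs of confounding curves with close contrasts are themselves close, up to a common constant.

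**Theorem 1** *Assume (4). There are $C,\zeta_0>0$ with the following property. Let $M\ge1$, $m_k,\tilde m_k\in\mathcal M_k(M)$ and $u_k=\tilde m_k-m_k$. If $\|u_1-u_0\|_\infty\le\zeta$ with $0<\zeta\le\zeta_0$, then*

$$\inf_{b\in\mathbb R}\|u_0-b\|_\infty+\|u_0'\|_\infty\le CM\zeta^\kappa\log^{\nu+1}(1/\zeta).\tag{13}$$

*Consequently $f_1$ is identified in $\mathcal P$, almost everywhere and up to an additive constant. If $h\to0$ and $nh\to\infty$, then*

$$\sum_iW_i(\hat m_{S_i}-m_{S_i})(X_i)=O_p(\eta_n+\zeta_n/h).\tag{14}$$

## 3.5 Properties of Proposed Estimators and Their Optimality

**Theorem 2** *Assume (A1)–(A3), (4), $nh\to\infty$ and $nh^5=O(1)$. Then*

$$\widehat{f_1'(x_0)}-f_1'(x_0)=O_p\{(nh^3)^{-1/2}+\eta_n\}.$$

*Suppose also that $nh^3\eta_n^2\to0$, and that either $nh^5\to0$ or $f_1$ is fixed with $f_1''$ continuous at $x_0$. Then*

$$\hat V^{-1/2}\big\{\widehat{f_1'(x_0)}-f_1'(x_0)\big\}\xrightarrow{d}N(0,1).\tag{15}$$

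*The interval in (10) has asymptotic coverage $1-\alpha$ and length $O_p\{(nh^3)^{-1/2}\}$.*

If $\kappa>2/5$, the bandwidth $h\asymp n^{-1/5}$ is allowed and the length is of order $n^{-1/5}$. If $\kappa\le2/5$, the choice $nh^3=(\eta_n\log n)^{-2}$ gives a valid interval with length of order $\eta_n\log n$.

Neither the exponent nor condition (4) can be improved. Let $\mathcal R_n$ be the infimum of those $t$ for which some estimator $\hat f$ satisfies $\sup_{\mathcal P}\mathbf P(|\hat f-f_1'(x_0)|>t)\le1/4$.

**Theorem 3** *(a) If (4) holds, then for all large $n$,*

$$n^{-1/5}+n^{-\kappa/2}(\log n)^{-3/2}\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-1/5}+n^{-\kappa/2}(\log n)^{7\nu+2}.\tag{16}$$

*The lower bound holds already in a submodel where the law of $(X,S)$ is known and $\epsilon$ is standard Gaussian and independent of $(X,Z)$.*

*(b) If $\sinh r>\sin\{\pi/(\nu+1)\}\sinh(L/2)$, then two members of $\mathcal P$ have the same law of $(y,X,S)$ and different values of $f_1'(x_0)$.*

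Three remarks are in order. First, the term $n^{-\kappa/2}$ arises from real-analytic choices of $f_1$ with bounded derivatives, so assuming more derivatives cannot remove it.

Second, for Cauchy noise, (4) says exactly that the two balls are disjoint. For $\nu>1$ a wider gap is needed, because the exposure densities of the two strata could share a complex zero. The admissible radius tends to zero as $\nu\to\infty$, in line with the Gaussian example of Section 2.1.

Third, all three regimes occur. Take $\nu=3$ and $L=2$. For $r=0.18$, (11) gives $\kappa>0.41$, and the rate is $n^{-1/5}$. For $r=0.5$, the effect is identified but $\kappa<0.18$. For $r=0.8$, it is not identified.

# 4 Inference with Other Exposure Models

Heavy tails are not essential for the positive result. What matters is that the exposure density has complex singularities that move with the measured covariates. Their positions need not be known if there are three strata, $S\in\{0,1,2\}$. Fix an integer $N_0\ge1$ and $c_1\in(0,1)$. Call sets $\Pi_0,\Pi_1,\Pi_2\subset\{z\in\mathbb C:|z-x_0|\le1/c_1\}$ *admissible* if each has at most $N_0$ points, and the four sets $\Pi_0,\Pi_1,\Pi_2,\mathcal X$ are at mutual distances at least $c_1$. The following condition replaces (A2) and (A3).

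(B) On $\mathcal X$, the density of $X$ given $Z$ is $q_S^\circ(x)\exp\{\chi(x,Z)\}$. Each $\log q_k^\circ$ is holomorphic and bounded by $1/c_1$ within distance $c_1/2$ of $\mathcal X$. For some admissible sets, $\chi(\cdot,Z)$ extends holomorphically to $\{z:\operatorname{dist}(z,\Pi_S)>\varrho\}$, with $|\chi|\le1/2$ there.

The functions $q_k^\circ$ and $\chi$ and the sets $\Pi_k$ are unknown.

*Example: Pearson noise.* Let $X=\mu(Z)+\delta$ with $|\mu(Z)-t_S|\le\tau$. Let $\delta$ have density $\phi$, positive on an open interval that contains every $\mathcal X-t_k$. Suppose that $s=\phi'/\phi$ is, on that interval, a rational function bounded at infinity. Let $\Pi$ be its set of poles, all of order at most $j\ge1$. Take $q_k^\circ=\phi(\cdot-t_k)$, $\Pi_k=\Pi+t_k$ and

$$\chi(z,Z)=-\int_0^{\mu(Z)-t_S}s(z-t_S-v)\,dv.$$

For $\varrho\ge2\tau$ we have $|\chi|\le C\tau(1+\varrho^{-j})$ on the required set. So (B) holds with $\varrho=\tau^{1/(2j)}$ for all small $\tau$, provided $t_k-t_l$ avoids the finite set $\Pi-\Pi$ for $k\ne l$. This covers gamma, beta, inverse gamma and $F$ noise, and every other member of the Pearson system except the Gaussian.

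**Theorem 4** *There are $\varrho_0,C_1>0$, depending only on $N_0$ and $c_1$, with the following property. Under (A1) and (B) with $\varrho\le\varrho_0$, there are estimators $\hat m_0,\hat m_1,\hat m_2$ such that the conclusions of Theorem 2 hold for (10), with $\eta_n$ replaced by $n^{-1/2+C_1/\log(1/\varrho)}$. In particular, for every sufficiently small fixed $\varrho$, the interval with $h\asymp n^{-1/5}$ is valid for fixed $f_1$ with $f_1''$ continuous at $x_0$.*

# 5 Inference in High-dimensional Additive Model

When the measured covariates move the exposure over a wide range, the hidden confounding need not be small. Let $Z=(Z^{\rm o},U)$, where $Z^{\rm o}\in\mathbb R^p$ is observed.

(E1) $Z^{\rm o}\sim N(0,\Sigma)$, and both $\|\gamma\|_2$ and the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. For a known constant $\tau$ of any size, $|\mu(Z)-\gamma^\top Z^{\rm o}|\le\tau$ and $|\log\sigma(Z)|\le\tau$. An estimator $\hat\gamma$ from an independent sample satisfies $\|\hat\gamma-\gamma\|_2\sqrt{\log n}\xrightarrow{p}0$.

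Put $t_0=-t$ and $t_1=t$ for some $t>1$. Assign an observation to stratum $k$ if $|\hat\gamma^\top Z^{\rm o}-t_k|\le1$, and discard the other observations.

**Theorem 5** *Assume (A2), (E1), and (A1) with $\mathbf Ef_2^4(Z)\le C_0$ in place of the conditions involving $S$. Let $f_1$ be fixed with $f_1''$ continuous at $x_0$. There is a constant $t=t(\tau,\nu)$ such that the procedure of Section 2, with $\theta_k=t_k+\mathrm i$, $r=2\tau+2$ and $h\asymp n^{-1/5}$, satisfies (15). The interval has length $O_p(n^{-1/5})$.*

Suppose that $\gamma$ has $k$ nonzero entries and is estimated at the usual rate $\sqrt{k\log p/n}$. The only sample size condition is then $k\log p\log n\ll n$, and no sparsity, additivity or smoothness is required of $f_2$. For comparison, consider Gaussian noise, no hidden variables, and $f_2$ a sum of $s$ twice differentiable components. The corresponding conditions in [9] are $ks\ll n^{7/5}$ and $\max(k,sn^{1/5})\ll n$, up to logarithms. The noise assumptions differ, so neither result contains the other. Our constants deteriorate quickly as $\tau$ or $\nu$ grows.

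# 6 Conclusion and Discussion

In an additive model, hidden confounding can produce an apparent interaction between the exposure and a measured covariate. With Student exposure noise and under (4), this interaction determines the confounding bias, and harmonic measure gives the exact exponent of the cost of removing it.

The conclusions rest on the additivity in (1) and on the analytic form of the exposure density. Both are substantive assumptions. We have not settled the case of equality in (4), the logarithmic factors in (16), or the exact exponent with more than two strata. Theorem 4 is an upper bound only. We also make no claim about the computational cost of (9).

# 7 Analysis of Nuisance Error: Proof of Theorem 1

We first continue the confounding curves to the complex plane. We then bound the error of the contrast on a contour that separates the two balls, and finally apply Cauchy's formula.

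The map $b_k(\theta)=(\theta-\theta_k)/(\theta-\bar\theta_k)$ sends the upper half-plane to $\mathbb D$, the extended real line to $\mathbb T$, and $B_k$ to $\{|w|\le\rho\}$, where $\rho=\tanh(r/2)$. With $a=(\nu'+1)/2$ and principal branches, define

$$K(z,w)=(1-w/z)^{-a}(1-\bar wz)^{-a},\qquad |w|<|z|<1/|w|.$$

By $\arg K$ we mean $-a\{\operatorname{Arg}(1-w/z)+\operatorname{Arg}(1-\bar wz)\}$.

**Lemma 3** *(a) There is a function $c_k\asymp1$ on $B_k$ such that, for real $x$,*

$$q(x\mid\theta)=q(x\mid\theta_k)\,c_k(\theta)\,K(b_k(x),b_k(\theta)).\tag{17}$$

*(b) Let $|z|=\tanh(l/2)$ with $r<l\le\infty$. As $w$ ranges over $|w|\le\rho$, $\arg K(z,w)$ ranges over $[-a\psi,a\psi]$, where $\psi=\arcsin(\sinh r/\sinh l)$.*

*Proof.* Put $z=b_k(x)$ and $w=b_k(\theta)$. Direct calculation gives

$$|z-w|=\frac{|x-\theta|}{|x-\theta_k|}\cdot\frac{|\theta_k-\bar\theta_k|}{|\theta-\bar\theta_k|},$$

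and $K(z,w)=|z-w|^{-2a}$ on $\mathbb T$. This proves (a). The ratio of the largest to the smallest value of $K(\cdot,w)$ on $\mathbb T$ is $\{(1+|w|)/(1-|w|)\}^{2a}$, which gives (7).

For (b), rotate $z$ and $w$ together so that $z>0$. Then $\arg K=-a\operatorname{Arg}\{(z-w)/(1-wz)\}$. The fraction ranges over the disc with center $z(1-\rho^2)/(1-\rho^2z^2)$ and radius $\rho(1-z^2)/(1-\rho^2z^2)$. The ratio of this radius to this center is $\sinh r/\sinh l$. ∎

By (17), after reweighting $P$ by $c_k$, every member of $\mathcal M_k(M)$ can be written in the coordinate $z=b_k(x)$ as $A/Q$, where

$$Q(z)=\int K(z,w)\,P(dw),\qquad A(z)=\int K(z,w)g(w)\,P(dw).\tag{18}$$

Here $P$ is a probability measure on $|w|\le\rho$ and $\int|g|\,dP\le CM$. Both functions are holomorphic on $\rho<|z|<1/\rho$, and

$$|Q(z)|+|A(z)|/M\le C(|z|-\rho)^{-(\nu+1)/2},\qquad \rho<|z|\le1.\tag{19}$$

Under (4), Lemma 3(b) shows that $|\arg K|$ is bounded by a constant smaller than $\pi/2$ whenever $l\ge L/2$. Since $|K|\ge4^{-a}$,

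$$\operatorname{Re}Q\ge c\quad\text{on the extended real line and wherever }d(\cdot,\theta_k)\ge L/2.\tag{20}$$

We now pass to a symmetric coordinate. Let $\Phi$ be the Möbius map of the upper half-plane onto $\mathbb D$ with $\Phi(\theta_0)=-\tanh(L/4)$ and $\Phi(\theta_1)=\tanh(L/4)$. Then $\Phi(\theta_*)=0$. We regard all functions as functions of $z=\Phi(\cdot)$. The changes of coordinate $b_k\circ\Phi^{-1}$ are bi-Lipschitz on $\overline{\mathbb D}$.

The discs $D_k=\Phi(B_k)$ lie in the left and right halves of $\mathbb D$. They are exchanged by $z\mapsto-z$ and by $z\mapsto-\bar z$. Put $\Omega=\mathbb D\setminus(D_0\cup D_1)$. By reflection in the three boundary circles, $\omega$ extends harmonically to a neighborhood of $\overline\Omega$. In particular, $\omega(z)\le C\operatorname{dist}(z,D_0\cup D_1)$.

**Lemma 4** *For real $v\in[-1,1]$, $\omega(\mathrm iv)$ is strictly increasing in $|v|$, and $\omega(\mathrm iv)\le\kappa+Cv^2$.*

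*Proof.* Write $\omega_1,\omega_2$ for the horizontal and vertical derivatives. The function $\varphi=\omega_1-\mathrm i\omega_2$ is holomorphic near $\overline\Omega$. It has no zero on $\partial\Omega$, by Hopf's boundary lemma. On each boundary circle $\operatorname{Re}(\varphi\,dz)=d\omega=0$, so $\arg\varphi+\arg dz$ is constant there. The tangent of the positively oriented boundary turns by $2\pi(1-2)$ in total. By the argument principle, $\varphi$ has exactly one zero in $\Omega$.

Since $\omega(-z)=\omega(z)$, this zero is the origin. Since $\omega(-\bar z)=\omega(z)$, we have $\omega_1=0$ on the imaginary axis. Hence $\omega_2(\mathrm iv)\ne0$ for $v\ne0$. The first claim follows because $\omega(\pm\mathrm i)=1>\omega(0)$. The second follows from Taylor's theorem. ∎

Fix $r_1<1$ so close to 1 that, on $r_1\le|z|\le1$, we have $\omega\ge(1+\kappa)/2$ and both centers are at hyperbolic distance at least $L/2$. Let $\Gamma$ be the counterclockwise boundary of the half-disc $\{|z|\le r_1,\ \operatorname{Re}z\le0\}$. On $\Gamma$, we have $\omega\ge\kappa$ by Lemma 4, and (20) applies to both strata.

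**Proof of (13).** Write $m_k=A_k/Q_k$ and $\tilde m_k=\tilde A_k/\tilde Q_k$ as in (18). The function

$$\Psi=(u_1-u_0)\,Q_0\tilde Q_0Q_1\tilde Q_1$$

is holomorphic on $\Omega$ and near $\mathbb T$. On $\mathbb T$ we have $|\Psi|\le C\zeta$. Because $D_0$ and $D_1$ are disjoint, (19) gives

$$|\Psi(z)|\le CM\operatorname{dist}(z,D_0\cup D_1)^{-(\nu+1)}\le CM\omega(z)^{-(\nu+1)}.$$

Put $\varepsilon=1/\log(1/\zeta)$, and take $\zeta_0$ so small that $\varepsilon<\kappa$. The function $\log|\Psi|+\omega\log(1/\zeta)$ is subharmonic. On the boundary of $\{z\in\Omega:\omega(z)>\varepsilon\}$ it is at most $\log(CM\varepsilon^{-(\nu+1)})$. By the maximum principle, $|\Psi|\le CM\varepsilon^{-(\nu+1)}\zeta^{\omega}$ on that set. Together with (20), this yields

$$\sup_\Gamma|u_1-u_0|\le CM\zeta^\kappa\log^{\nu+1}(1/\zeta).\tag{21}$$

By (20), $u_0$ is holomorphic near the annulus $r_1\le|z|\le1$. Let $u_0^-$ be the part of its Laurent series with negative powers. Since $u_0$ is real on $\mathbb T$, it equals a constant plus $2\operatorname{Re}u_0^-$ there. For $|z|>r_1$,

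$$u_0^-(z)=\frac1{2\pi\mathrm i}\oint_{|s|=r_1}\frac{u_0(s)}{z-s}\,ds=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{u_0(s)-u_1(s)}{z-s}\,ds.\tag{22}$$

To see the second equality, note that every point of the closed right half of $\mathbb D$ is at distance at least $L/2$ from $\Phi(\theta_0)$. By (20), $u_0$ is holomorphic there, so the circle can be replaced by $\Gamma$. In the same way $u_1$ is holomorphic on the closed left half, so its integral over $\Gamma$ vanishes.

By (21) and (22), $u_0^-$ and its derivative are bounded on $\mathbb T$ by a constant multiple of the right side of (21). Since $\Phi'$ is bounded on $\mathbb R$, (13) follows.

If two members of $\mathcal P$ have the same observable law, then (3) gives $u_0=u_1=f_1-\tilde f_1$ almost everywhere. Letting $\zeta\to0$ in (13) shows that $u_0$ is constant, which proves identification.

**Proof of (14).** Now let $u_k=\hat m_k-m_k$. The true curves are feasible in (9) for large $n$. Hence, by Lemma 1,

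$$\|u_1-u_0\|_\infty\le2\|\hat\Delta-\Delta\|_\infty+1/n=O_p(\zeta_n).$$

By (13) with $M=\log n$, $\|u_0'\|_\infty=O_p(\eta_n)$. The nuisance error equals $\sum_iW_iu_0(X_i)+\sum_iW_i(u_{S_i}-u_0)(X_i)$. The first sum is

$$\frac{\sum_{i,j\in\mathcal I}(X_i-X_j)\{u_0(X_i)-u_0(X_j)\}}{\sum_{i,j\in\mathcal I}(X_i-X_j)^2},$$

which is at most $\|u_0'\|_\infty$ in absolute value. The second is at most $\|u_1-u_0\|_\infty\sum_i|W_i|=O_p(\zeta_n/h)$. ∎

# A Proof

Section A.1 proves Lemma 1, and Section A.2 proves Lemma 2 and Theorem 2. Sections A.3 and A.4 prove Theorem 3. Sections A.5 and A.6 prove Theorems 4 and 5.

## A.1 Proof of Lemma 1

We prove a general form, which is used again in Section A.5.

**Lemma 5** *Let $(T_i,S_i,y_i)$ be i.i.d., with $T\in[-1,1]$, $S\in\{0,1\}$ and $\mathbf Ey^2\le C$. Suppose that $\mathbf P(T\in I)\ge c|I|^\nu$ for every subinterval $I$. Let $p_1=\mathbf P(S=1\mid T)\in[c,1-c]$ and $\Delta=\mathbf E(y\mid T,S=1)-\mathbf E(y\mid T,S=0)$. Suppose that both extend holomorphically, with bound $C$, to a fixed neighborhood of $[-1,1]$. Then Step 1 of Section 2.2 gives $\|\hat\Delta-\Delta\|_\infty=O_p(\zeta_n)$.*

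*Proof.* Write $\|\cdot\|_n$ for the empirical $L^2$ norm. A polynomial $\varphi$ of degree at most $J$ satisfies Markov's inequality $\|\varphi'\|_\infty\le J^2\|\varphi\|_\infty$ on $[-1,1]$. Hence $|\varphi|\ge\|\varphi\|_\infty/2$ on an interval of length $1/(2J^2)$. The empirical distribution function of $T$ has uniform error $O_p(n^{-1/2})$. So, with probability tending to one, every such interval contains a fraction at least $cJ^{-2\nu}$ of the sample. On this event,

$$\|\varphi\|_\infty\le C_n\|\varphi\|_n\quad\text{for all such }\varphi,\qquad C_n=CJ^\nu.$$

In particular, the diagonal entries of the least squares projection matrix are at most $C_n^2/n$.

Consider responses $\beta(T_i)+e_i+e_i'$, where $\beta$ is $p_1$ or $\Delta$. Let the $e_i$ be independent and centered given the $T_i$, with $\mathbf Ee_i^2\le C$, and let the $e_i'$ be arbitrary. By Bernstein's theorem on polynomial approximation of holomorphic functions, $\beta$ is within $C\exp(-cJ)\le C/n$ of a polynomial of degree $J$. The bound on the diagonal entries shows that the projection of $(e_i)$ has empirical norm $O_p(C_n/\sqrt n)$. The uniform error of the fit is therefore at most

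$$O_p(C_n^2/\sqrt n)+C_n\|e'\|_n.$$

In the first regression $e'=0$, so $\|\hat p_1-p_1\|_\infty=O_p(C_n^2/\sqrt n)$. In the second, the responses formed with the true $p_1$ have conditional mean $\Delta$. Replacing $p_1$ by $\hat p_1$ adds errors with $|e_i'|\le C|y_i|\,\|\hat p_1-p_1\|_\infty$, with probability tending to one. The total error is $O_p(C_n^3/\sqrt n)=O_p(\zeta_n)$. ∎

It remains to check the hypotheses under (A1)–(A3). The density of $X$ is at least $c(1+x^2)^{-(\nu+1)/2}$. So the density of $T$ is at least $c\cos^{\nu-1}(\pi t/2)$, which gives the bound on intervals.

The functions $A_k$ and $Q_k$ in (18) and the ratio $q(\cdot\mid\theta_1)/q(\cdot\mid\theta_0)$ are holomorphic and bounded on a fixed neighborhood of $\mathbb R\cup\{\infty\}$ in the Riemann sphere. On that circle, the ratio and the $Q_k$ are bounded below. Moreover,

$$\Delta=\frac{A_1}{Q_1}-\frac{A_0}{Q_0},\qquad \frac{p_1}{1-p_1}=b\,\frac{q(\cdot\mid\theta_1)Q_1}{q(\cdot\mid\theta_0)Q_0}$$

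for a constant $b\asymp1$. Thus $p_1\in[c,1-c]$. By Cauchy's estimates, $\Delta$ and $p_1$ are holomorphic and bounded on a smaller fixed neighborhood. Composing with $x=\tan(\pi t/2)$ completes the check. ∎

## A.2 Proof of Lemma 2 and Theorem 2

The density of $X$ is Lipschitz and bounded below near $x_0$. Hence $|\mathcal I|\asymp nh$ with probability tending to one. Given $\mathcal I$, the variables $(X_i-x_0)/h$, $i\in\mathcal I$, are i.i.d. with density $1/2+O(h)$ on $[-1,1]$. Their first three empirical moments therefore converge in probability to $0$, $1/3$ and $0$. It follows that, with probability tending to one,

$$\sum_iW_i^2\asymp(nh^3)^{-1},\qquad \max_i|W_i|\lesssim(nh^2)^{-1},\qquad \sum_i|W_i|\lesssim1/h,$$

and that $\sum_iW_i(X_i-x_0)^2=o_p(h)$. Taylor's theorem gives both claims on the approximation error.

Given all $(X_i,S_i)$, the $\xi_i$ are independent and centered, with variances at least $1/C_0$. The conditional exposure densities within a stratum have bounded ratios. By Bayes' rule, $\mathbf E\{f_2^4(Z)\mid X,S\}\le C$, so the conditional fourth moments of the $\xi_i$ are bounded. Also $\sum_iW_i^4/V^2=O_p(1/(nh))$. Lyapunov's theorem and Chebyshev's inequality now give the two limits in Lemma 2.

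For Theorem 2, the condition $nh^5=O(1)$ implies $h\lesssim(nh^3)^{-1/2}$ and $\zeta_n/h=o\{(nh^3)^{-1/2}\}$. The rate then follows from (12), Lemma 2 and (14). Under the additional conditions, the approximation and nuisance errors are $o_p(V^{1/2})$.

Finally, $R_i-\xi_i=f_1(X_i)-(\hat m_{S_i}-m_{S_i})(X_i)$ varies by $o_p(1)$ over $i\in\mathcal I$, by the bounds in the proof of (14). Since $\bar\xi=o_p(1)$, we get $\max_{i\in\mathcal I}|R_i-\bar R-\xi_i|=o_p(1)$. Lemma 2 then gives $\hat V/V\xrightarrow{p}1$, and (15) follows. ∎

## A.3 Proof of Theorem 3(a)

The upper bound is Theorem 2 with $h=n^{-1/5}$. For the lower bound we use Le Cam's two-point method. If two members of $\mathcal P$ have $n$-sample laws at total variation distance less than $1/2$, then $\mathcal R_n$ is at least half the difference between their derivatives at $x_0$.

In all models below, $\nu'=\nu$, $\mathbf P(S=1)=1/2$, and $\epsilon$ is an independent standard Gaussian. Let $\phi_*(t)=1/(\pi\cosh t)$, a density with fourth moment less than 31. The *null model* has $\theta(Z)=\theta_S$, $f_1=0$ and $f_2=G$, where $G\sim\phi_*$ is an independent hidden variable.

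The term $n^{-1/5}$ is classical [21]. Replace $f_1=0$ by $cn^{-2/5}\varphi(n^{1/5}(x-x_0))$, where $\varphi$ is smooth and compactly supported with $\varphi'(0)=1$. The Kullback–Leibler divergence is at most $Cc^2$, and the derivative changes by $cn^{-1/5}$. The second term takes three steps.

### A.3.1 Realizing prescribed confounding curves

For a function $F$ on the extended real line, let $\hat F(j)$ be its Fourier coefficients in the coordinate $b_k(x)\in\mathbb T$. Put

$$\|F\|_k=\sum_{j\in\mathbb Z}|\hat F(j)|\,\rho^{-|j|}.$$

This norm is submultiplicative. Let $P^\circ$ be the uniform law on $|w|=\rho$. The Taylor coefficients $a_l$ of $(1-x)^{-a}$ are at least 1, because $a\ge1$. Expanding $K$ gives, for $z\in\mathbb T$,

$$\int K(z,w)(w/\rho)^j\,P^\circ(dw)=\lambda_jz^j,\qquad \lambda_j=\sum_{l\ge0}a_la_{l+|j|}\rho^{2l+|j|}\ge\rho^{|j|}.$$

Define $\mathcal T_kF(w)=\sum_j(\lambda_0/\lambda_j)\hat F(j)(w/\rho)^j$ on $|w|=\rho$. This operator maps real functions to real functions, and

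$$\int K(\cdot,w)\,\mathcal T_kF(w)\,P^\circ(dw)=\lambda_0F,\qquad \mathcal T_k1=1,\qquad \|\mathcal T_kF\|_\infty\le\lambda_0\|F\|_k.\tag{23}$$

**Lemma 6** *There is $c_*\in(0,1/2)$ with the following property. If $m$ is real and $\|m\|_k\le c_*$, there is a law of $(G,\theta)$ on $\mathbb R\times B_k$ such that, when $X$ is drawn from $q(\cdot\mid\theta)$, the pair $(G,X)$ has density $\phi_*(t-m(x))\,q(x\mid\theta_k)$.*

*Proof.* Put

$$F_t=\frac{\phi_*(t-m)}{\phi_*(t)}=\frac1{\cosh m-\tanh t\,\sinh m}.$$

The denominator is within $\exp(\|m\|_k)-1$ of 1 in the norm $\|\cdot\|_k$. For small $c_*$, the Neumann series gives $\|F_t-1\|_k\le1/\lambda_0$ for all $t$. Hence $\mathcal T_kF_t\ge0$ by (23). Give $(G,w)$, where $w=b_k(\theta)$, the law proportional to

$$\phi_*(t)\,\mathcal T_kF_t(w)\,c_k(\theta)^{-1}\,dt\,P^\circ(dw).$$

By (17) and (23), the density of $(G,X)$ is proportional to $\phi_*(t)F_t(x)q(x\mid\theta_k)$. This is the claimed density, and it integrates to one. ∎

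### A.3.2 Two curves with a small contrast and a large slope

We use the coordinate $\Phi$ of Section 7. The harmonic conjugate $\omega^*$ of $\omega$ has the same period around $D_0$ and $D_1$, by the symmetry $z\mapsto-z$. This period is nonzero by Hopf's lemma. Hence there is $\beta>0$ such that $\exp\{-\beta(\omega+\mathrm i\omega^*)\}$ is single-valued and holomorphic near $\overline\Omega$. Normalize $\omega^*(0)=0$. Then $\omega^*$ vanishes along the imaginary diameter, because the horizontal derivative of $\omega$ does. Set

$$N=\Big\lceil\frac{\log n}{2\beta}\Big\rceil,\qquad H=\exp\{-N\beta(\omega+\mathrm i\omega^*)\}.$$

Then $|H|\le n^{-1/2}$ on $\mathbb T$, and $|H'|\le CN$ on $\partial D_0\cup\partial D_1$. For $z\notin D_k$, define

$$H_k(z)=\frac1{2\pi\mathrm i}\oint_{\partial D_k}\frac{H(s)}{z-s}\,ds.$$

We need three properties of these functions.

*(i) Their sum is small.* Deforming the two circles to $|s|=r_1$ shows that, on $\mathbb T$, $H_0+H_1$ is the part of the Fourier series of $H$ with negative frequencies. By Parseval's identity, $\|H_0+H_1\|_{L^2(\mathbb T)}\le Cn^{-1/2}$.

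*(ii) Their norms are moderate.* The function $H-H_k$ extends holomorphically across $D_k$, while $H_k$ is holomorphic on the rest of the sphere. So, in the coordinate $w=b_k\circ\Phi^{-1}(z)$, we have $H_k=\sum_{j\ge0}h_jw^{-j}$, where for $j\ge1$ the $h_j$ are Laurent coefficients of $H$ on $|w|=\rho$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_{j\ge1}|h_j|\rho^{-j}\le C\max_{\partial D_k}|H'|\le CN.$$

The function $H_k$ vanishes at $z=\infty$, where $|w|>1$, so $|h_0|\le CN$ as well. Thus $\|H_k\|_k\le CN$.

*(iii) The slope of $H_0$ is large.* Let $z_0=\Phi(x_0)\in\mathbb T$. Deforming $\partial D_0$ to $\Gamma$ gives

$$H_0'(z_0)=-\frac1{2\pi}\int_{-r_1}^{r_1}\frac{\exp\{-N\beta\omega(\mathrm iv)\}}{(z_0-\mathrm iv)^2}\,dv+O\big(n^{-(1+\kappa)/4}\big),$$

where the remainder comes from the circular arc. By Lemma 4, the positive measure $\exp\{-N\beta\omega(\mathrm iv)\}\,dv$ has mass at least $cn^{-\kappa/2}N^{-1/2}$. By the same lemma, it converges weakly to the point mass at 0 after normalization. Since $|z_0|=1$ and $(1+\kappa)/4>\kappa/2$, we obtain $|H_0'(z_0)|\ge cn^{-\kappa/2}N^{-1/2}$ for large $n$.

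Choose a complex number $b$ of modulus one such that $bH_0'(z_0)\Phi'(x_0)>0$. For a small constant $c_2>0$, put

$$m_0=\frac{c_2}N\operatorname{Re}(bH_0\circ\Phi),\qquad m_1=-\frac{c_2}N\operatorname{Re}(bH_1\circ\Phi).$$

By (ii), $\|m_k\|_k\le Cc_2\le c_*$. Since $\nu\ge1$, $\Phi(X)$ has a bounded density on $\mathbb T$ under the null model. So (i) and (iii) give

$$\mathbf E(m_1-m_0)^2(X)\le\frac C{nN^2},\qquad m_0'(x_0)\ge c\,n^{-\kappa/2}(\log n)^{-3/2}.\tag{24}$$

### A.3.3 The alternative model

In stratum $k$, draw $U=(G,\theta)$ as in Lemma 6 with $m=m_k$. Set $f_2=G$ and $f_1=-m_0$. The norm $\|m_0\|_0$ controls $m_0$ and its first two derivatives, and $\mathbf E(G^4\mid S)\le(31^{1/4}+1/2)^4<C_0$. Hence this model belongs to $\mathcal P$ for small $c_2$.

The law of $(X,S)$ is the same as in the null model. Given $(X,S)$, the variable $f_1(X)+G$ has density $\phi_*$ shifted by $S\,(m_1-m_0)(X)$. Since $|(\log\phi_*)''|\le1$, a shift by $t$ has Kullback–Leibler divergence at most $t^2/2$ from $\phi_*$. Adding $\epsilon$ cannot increase the divergence. By (24), the divergence between the two $n$-sample laws is at most $C/N^2\to0$, and the derivatives at $x_0$ differ by at least $cn^{-\kappa/2}(\log n)^{-3/2}$. This proves (16). ∎

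## A.4 Proof of Theorem 3(b)

Take $\nu'=\nu$ and $\mathbf P(S=1)=1/2$. It suffices to find laws $P_k$ on $B_k$ and bounded functions $g_k$ for which (8) gives the same curve $m$ in both strata, with $m'(x_0)\ne0$. Indeed, let $\theta\sim P_S$, let $\epsilon_0$ be an independent standard Gaussian, and let $\theta'$ be a fresh draw from the conditional law of $\theta$ given $(X,S)$. Consider the two models

$$(f_1,f_2,\epsilon)=\big(-cm,\ cg_S(\theta),\ \epsilon_0\big)\quad\text{and}\quad(f_1,f_2,\epsilon)=\big(0,\ 0,\ c\{g_S(\theta')-m(X)\}+\epsilon_0\big).$$

The second error is centered given $(X,S,\theta)$. Both models belong to $\mathcal P$ for small $c$, and they give the same law of $(y,X,S)$.

*Case 1: $r>L/2$.* The balls share an open set. Choose two points in it at which $\partial_x\log q(x_0\mid\cdot)$ takes different values. Let $P_0=P_1$ be uniform on these points, and let $g_0=g_1$ take the values $1$ and $-1$ on them. Then $m$ is the hyperbolic tangent of half the log likelihood ratio, so $m'(x_0)\ne0$.

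*Case 2: $r\le L/2$.* Decreasing $r$ slightly if necessary, we may assume that $r<L/2$ and that the strict inequality in (b) still holds. Let $z_k=b_k(\theta_*)$, so that $|z_k|=\tanh(L/4)$. In Lemma 3(b) with $l=L/2$, we now have $a\psi>\pi/2$. Hence there is $w_k$ with $|w_k|<\rho$ and $\operatorname{Re}K(z_k,w_k)<0$.

Let $w_k'$ be the reflection of $w_k$ in the line through 0 and $z_k$, so that $K(z_k,w_k')=\overline{K(z_k,w_k)}$. For a suitable $\beta_k>0$, the function

$$Q_k(z)=\lambda_0+\beta_k\{K(z,w_k)+K(z,w_k')\}$$

vanishes at $z_k$. It is real on $\mathbb T$, so it also vanishes at $1/\bar z_k$. It is holomorphic near the closed annulus $\rho\le|z|\le1/\rho$.

Let $m(x)=\operatorname{Re}\{b/(x-\theta_*)\}$, with $b\in\mathbb C$ chosen so that $m'(x_0)\ne0$. In the coordinate $b_k$, this is a rational function whose only poles are simple and lie at $z_k$ and $1/\bar z_k$. Therefore $mQ_k$ is holomorphic near the closed annulus, and $\|mQ_k\|_k<\infty$.

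Add atoms of mass $\beta_k$ at $w_k$ and $w_k'$ to $P^\circ$, divide by $c_k$, and normalize to obtain $P_k$. Let $g_k=\lambda_0^{-1}\mathcal T_k(mQ_k)$ on the circle $|w|=\rho$, and let $g_k=0$ at the two atoms. By (17) and (23), the ratio in (8) equals $mQ_k/Q_k=m$ for both $k$. ∎

## A.5 Proof of Theorem 4

By Bayes' rule, on $\mathcal X$,

$$m_k(x)=\frac{\mathbf E[f_2(Z)\exp\{\chi(x,Z)\}\mid S=k]}{\mathbf E[\exp\{\chi(x,Z)\}\mid S=k]}.$$

Since $|\exp(\chi)-1|<2/3$, the curve $m_k$ is holomorphic and bounded by $5C_0$ on $\{\operatorname{dist}(z,\Pi_k)>\varrho\}$. For $k=1,2$, apply Lemma 5, with $\nu=1$ and $T=X-x_0$, to the observations with $X\in\mathcal X$ and $S\in\{0,k\}$. This gives estimators $\hat\Delta_k$ of $m_k-m_0$ with uniform error $O_p(n^{-1/2}\log^6n)$ on $\mathcal X$.

Consider all triples $(\tilde m_0,\tilde m_1,\tilde m_2)$, real on $\mathcal X$, such that for some admissible sets $\tilde\Pi_k$ each $\tilde m_k$ is holomorphic and bounded by $\log n$ on $\{\operatorname{dist}(z,\tilde\Pi_k)>\varrho\}$. Let $(\hat m_k)$ minimize $\max_{k=1,2}\sup_{\mathcal X}|\tilde m_k-\tilde m_0-\hat\Delta_k|$ over these triples, to within $1/n$. The true curves are feasible for large $n$. So $u_k=\hat m_k-m_k$ satisfies

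$$\zeta:=n^{-1}+\max_k\sup_{\mathcal X}|u_k-u_0|=O_p(n^{-1/2}\log^6n).$$

*Separating the singularities.* Let $Y$ be the union of the three true and the three fitted sets, so that $|Y|\le6N_0$. Let $O$ be the union of the closed discs of radius $\varrho_1=c_1/(24N_0)$ centered at the points of $Y$. Take $\varrho_0<\varrho_1/2$. Each component of $O$ has diameter at most $c_1/2$. It therefore meets at most one true set and at most one fitted set. As there are three strata, some $u_k$ is holomorphic near that component.

The function $u_0$ is bounded at infinity, so for $x\in\mathcal X$,

$$u_0'(x)=-\frac1{2\pi\mathrm i}\oint_{\partial O}\frac{u_0(z)}{(z-x)^2}\,dz.$$

On the boundary of each component we may replace $u_0$ by $u_0-u_k$, for the index $k$ just found. Hence

$$\sup_{\mathcal X}|u_0'|\le C\max_k\sup_{\partial O}|u_k-u_0|.$$

*Bounding the contrasts on $\partial O$.* Let $\mathcal G$ be the sum, over $Y$, of the Green functions of the sphere minus $\mathcal X$ with poles at the points of $Y$. It is nonnegative and vanishes on $\mathcal X$. By comparison with the Green function of a disc of radius $c_1$, it is at least $\log\{c_1/(2\varrho)\}$ within distance $2\varrho$ of $Y$. By continuity and compactness, it is at most a constant $C(N_0,c_1)$ on $\partial O$.

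Apply the maximum principle outside $\mathcal X$ and outside the discs of radius $2\varrho$ around $Y$. On the event $\zeta\le1$, it gives

$$\log|u_k-u_0|\le\log\zeta+\frac{\mathcal G}{\log\{c_1/(2\varrho)\}}\,\log\frac{4\log n}{\zeta}$$

on that region, which contains $\partial O$. Therefore $\sup_{\mathcal X}|u_0'|=O_p(n^{-1/2+C_1/\log(1/\varrho)})$ for a suitable $C_1$.

The proofs of (14), Lemma 2 and Theorem 2 use only this bound, the bound on $\zeta$, and two properties of the design near $x_0$. These are that the density of $X$ is Lipschitz and bounded below, and that conditional densities within a stratum have bounded ratios. Both hold under (B). ∎

## A.6 Proof of Theorem 5

The reference points satisfy $\sinh(L/2)=t$. By (11), we can fix $t>1$ so large that (4) holds with $r=2\tau+2$ and $\kappa>2/5$.

Condition on $\hat\gamma$. By (E1), we may assume that $\|\hat\gamma-\gamma\|_2\sqrt{\log n}\to0$. The Gaussian tail bound shows that the event $|(\hat\gamma-\gamma)^\top Z^{\rm o}|\le1$ fails with probability $o(1/n)$. Conditioning every observation on this event changes the law of the sample by $o(1)$ in total variation.

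The index $\hat\gamma^\top Z^{\rm o}$ is Gaussian with variance of order one, so each stratum has probability bounded below. The retained sample thus has size of order $n$, with probability tending to one, and is i.i.d. given its size. All the conditioning is on functions of $Z$. So (1), (2) and (A2) continue to hold, and (A1) holds with a larger constant. In stratum $k$,

$$d(\theta(Z),\theta_k)\le|\log\sigma(Z)|+|\mu(Z)-t_k|\le2\tau+2,$$

which is (A3). Theorem 2 completes the proof. ∎
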